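\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\title{The hidden prior of Weibull-Tailored Neural Networks:\\
depth is invisible at fine scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weibull-Tailored Neural Networks (WTNN) encode the knowledge that some covariates shorten a lifetime by combining nonnegative weights with convex activations. Such networks are known to be monotone, convex and supermodular. This paper asks which fine details of a covariate effect they can express when depth, width and weights are unlimited. We show that depth becomes invisible at fine scales. On cubes of side $h$ in the monotone covariates, a Lipschitz network is on average within $o(h^2)$ of networks with one hidden layer, uniformly over all architectures. Its Fourier coefficients at frequency $\lambda$ are uniformly $o(\lambda^{-2})$ in every direction that trades one monotone covariate against another. Hence, as soon as two covariates are monotone, the attainable functions are nowhere dense in $C^2$. When all covariates are monotone, we determine exactly which periodic patterns can be reproduced at high frequency. For censored Weibull data, this hidden constraint puts some analytic models out of reach although they obey all the known constraints, and it makes the minimax risk of strictly smaller order than under those constraints.
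\end{abstract}

\section{Introduction}

An engineer who models the lifetime of a vehicle often knows the direction of an effect without knowing its form. Additional kilometers do not improve survival, and neither do additional engine hours. With few and censored observations, it is tempting to build this knowledge into the regression function. One then needs to know what else has been built in with it.

The WTNN model of Rives, Lopez and Bousquet \cite{RLB} is a construction of this kind. The Weibull scale and shape are two heads of a shared network with \texttt{softplus} or \texttt{ReLU} activations. The weights leaving the monotone covariates are nonnegative, as are all weights between hidden layers. The analysis in \cite{RLB} follows a sieve approach, in which width and depth grow with the sample size so that the true regression function can eventually be approximated. The reach of this sieve is not examined.

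Several restrictions are known. These networks are input convex in the sense of \cite{Amos}. Their gradient is order preserving in the monotone inputs \cite{Bakaev}, that is, they are supermodular in these inputs \cite{Gammer}. With at most one monotone input there is no further restriction (\cite{Chen}; \cite[Remark 3.3]{Gammer}). With several, the closest work is that of Bakaev, Brunck, Hertrich, Reichman and Yehudayoff \cite{Bakaev}. They show that monotonicity, convexity and supermodularity suffice for the exact representation of homogeneous piecewise affine functions of two variables. They give a counterexample in three variables, and prove that exact representation can require a depth equal to the dimension. For set functions, Bilmes and Bai \cite{Bilmes} likewise obtain a strict depth hierarchy that does not exhaust the submodular functions. These obstructions are combinatorial. They do not say whether a smooth function satisfying all the known inequalities with room to spare can be approximated, or whether the class of networks is smaller in any statistical sense.

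This article therefore asks which fine details of a covariate effect a WTNN of unlimited size can express. The known constraints allow any smooth detail of wavelength $h$ and of amplitude a small multiple of $h^2$. We make two contributions.

The first is a regularity theorem that is uniform in depth, width and weights: at this amplitude, a deep network has locally no more freedom than a network with one hidden layer. The same estimate shows that a ripple along the difference of two monotone covariates cannot be captured even in part. It also leads to a complete classification of the attainable periodic patterns. We know of no earlier regularity result for these networks beyond the consequences of convexity and supermodularity.

The second concerns estimation from censored Weibull data. With two or more monotone covariates, the sieve misses analytic models that satisfy every known constraint. In return, its metric entropy and its minimax risk are of strictly smaller order than those of the corresponding shape-constrained class.

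Section~\ref{sec:notations} fixes the notations and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

\section{Notations and model}\label{sec:notations}

\paragraph{Covariates and networks.}
The covariates take their values in $\Omega=[0,1]^d$, nominal covariates being held fixed. The first $q$ coordinates are the monotone ones, denoted $\bX^{o_a}$ in \cite{RLB}. A \emph{network} is a function
\begin{equation}\label{eq:net}
g(x)=w\cdot\bH_L+b,\qquad \bH_0=x,\qquad \bH_k=\sigma(\bW_k\bH_{k-1}+b_k)\quad(1\le k\le L),
\end{equation}
where $w$, $\bW_2,\dots,\bW_L$ and the first $q$ columns of $\bW_1$ are nonnegative, and $\sigma$ is convex and nondecreasing. No bound is placed on $L$, on the widths or on the weights. We write $\cN$ for the uniform closure on $\Omega$ of all networks, and $\cN_1$ for the closure of those with $L=1$.

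On a bounded interval, $\sigma$ is a uniform limit of constants plus nonnegative combinations of hinges $(u-b)_+$. Thus \texttt{ReLU} alone generates $\cN$ and $\cN_1$. So does \texttt{softplus}, because $k^{-1}\log(1+e^{ku})\to u_+$ uniformly.

\paragraph{Known constraints.}
Let $\cU$ be the set of continuous convex functions on $\Omega$ that are nondecreasing and supermodular in $(x_1,\dots,x_q)$. For smooth $f$, the last two conditions read $\partial_if\ge0$ and $\partial_i\partial_jf\ge0$ for $i,j\le q$. The results recalled above say that $\cN\subset\cU$, with equality if $q\le1$. We use as a reference the function
\begin{equation}\label{eq:f0}
f_\circ(x)=\sum_ix_i+\sum_{i\le j}(x_i+x_j)^2 .
\end{equation}
It has a $C^2$ neighborhood contained in $\cU$. Since the $(x_i+x_j)^2$ form a basis of the quadratic forms, all quadratic polynomials close to $f_\circ$ belong to $\cN_1$.

Lipschitz constants refer to the $\ell^1$ norm on $\Omega$. We denote by $\cN^b$ and $\cU^b$ the subsets of $\cN$ and $\cU$ made of $1$-Lipschitz functions bounded by $1$.

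\paragraph{Mission durations.}
One observes $\bX$, $Z=\min(T,Y)$ and $\delta=1_{\{T\le Y\}}$, where $Y$ is a censoring time and $T$ given $\bX$ is Weibull with scale $\eta(\bX)$ and shape $\beta(\bX)$. In the base architecture of \cite{RLB}, the weights of the scale head are nonpositive wherever the shape exceeds a threshold $\beta_0$. Reading the pooling of a scalar as the identity, every WTNN therefore satisfies
\begin{equation}\label{eq:wtnn}
\eta(x)=G(g(x))\quad\text{whenever }\beta(x)>\beta_0,\qquad G(u)=\eta_{\min}+\log(1+e^{-u}),
\end{equation}
for some network $g$. No other property of the two heads will be used.

\section{Fine-scale behavior and learning}\label{sec:results}

\subsection{From deep to shallow networks}

The first result is stated for $q=d$. In general it applies once the other covariates are fixed.

\begin{theorem}[Depth is invisible at fine scales]\label{th:shallow}
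Let $q=d\ge2$, let $1/h$ be an integer, and divide $\Omega$ into cubes $B$ of side $h$. Every $\Lambda$-Lipschitz $f\in\cN$ satisfies
\[
\sum_B\ \inf_{g\in\cN_1}\int_B|f-g|\ \le\ C\Lambda\,h^2\,\bigl(\log(e/h)\bigr)^{-1/42},
\]
where $C$ depends only on $d$.
\end{theorem}

Affine functions already achieve $C\Lambda h^2$ for any Lipschitz convex $f$. The content of the theorem is that the extra factor tends to zero uniformly over $\cN$. No such factor exists for $\cU$ (Section~\ref{sec:examples}).

The proof unfolds the network into a tree and follows the surface on which each neuron starts to affect the output. For $d=2$ these surfaces can be seen as trajectories of particles, which gather into clusters and separate again. A neuron at depth $L$ has a trajectory that is a maximum of $L$ concave functions, so the direct bound on its total turning is of order $L$. Two facts replace this bound. An energy identity shows that fine oscillations require the members of a cluster to drift apart at larger scales. The order structure of the tree shows that nearly straight trajectories rarely do so.

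\subsection{Trade-off directions}

Call $\xi\in\R^d$ a \emph{trade-off direction} if $\xi_i\xi_j<0$ for some $i,j\le q$. Such directions exist exactly when $q\ge2$. An example is distance traveled minus a multiple of engine hours.

\begin{theorem}[Fourier decay]\label{th:fourier}
Let $\xi$ be a trade-off direction and let $\chi$ be smooth with compact support in $(0,1)^d$. There is $C=C(\xi,\chi)$ such that, for all $f\in\cN$ and $\lambda\ge1$,
\[
\Bigl|\int f(x)\chi(x)e^{\mathrm i\lambda\xi\cdot x}dx\Bigr|\ \le\ C\,\|f\|_1\,\lambda^{-2}\,\bigl(\log(e\lambda)\bigr)^{-1/28}.
\]
\end{theorem}

\begin{corollary}[Ripples are missed entirely]\label{cor:ripple}
Let $\xi$ be a trade-off direction, $\kappa\ne0$ and $r_\lambda(x)=\kappa\lambda^{-2}\cos(\lambda\xi\cdot x)$. For every $f\in C^2(\Omega)$,
\[
\liminf_{\lambda\to\infty}\ \inf_{g\in\cN}\frac{\|f+r_\lambda-g\|_2}{\|r_\lambda\|_2}\ \ge\ 1 .
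\]
In particular, if $q\ge2$, then $\cN\cap C^2(\Omega)$ is nowhere dense in $C^2(\Omega)$.
\end{corollary}

For $f\in\cN$, the best network thus does asymptotically no better than ignoring the ripple. Now take $f=f_\circ$ and $\kappa$ small. Then $f_\circ+r_\lambda$ is analytic, lies in $\cU$, and each of its second-order Taylor polynomials belongs to $\cN_1$. For large $\lambda$ it is nevertheless outside $\cN$. No pointwise condition on the value, the gradient and the Hessian can therefore describe $\cN$.

\subsection{Periodic patterns}

Let $Q$ be a quadratic form and $\varphi$ a continuous $\Z^d$-periodic function. Fix $c_0>\max_iQ(e_i)+2\|\varphi\|_\infty$, where $(e_i)$ is the canonical basis, and set
\begin{equation}\label{eq:pattern}
f_\lambda(x)=c_0\sum_ix_i+Q(x)+\lambda^{-2}\varphi(\lambda x),\qquad\lambda\ge1 .
\end{equation}
For $p\in\Z^d$ with coprime entries, let $\varphi_p$ be the $1$-periodic function of mean zero whose Fourier coefficients are $\widehat\varphi(kp)$, $k\ne0$. Let $\mathcal P$ be the set of such $p$ with nonnegative entries. A matrix is \emph{completely positive} if it is a finite sum of matrices $aa^\top$ with $a\in\R_+^d$. These matrices form a closed convex cone.

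\begin{theorem}[Classification of fine patterns]\label{th:periodic}
If $q=d\ge2$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\liminf_{\lambda\to\infty}\lambda^2\inf_{g\in\cN}\|f_\lambda-g\|_1=0$.
\item $f_\lambda\in\cN_1$ for every $\lambda\ge1$.
\item $\varphi_p=0$ whenever $p$ is a trade-off direction, and there are numbers $\kappa_p\ge0$, $p\in\mathcal P$, with $\sum\kappa_p|p|^2<\infty$, such that $\varphi_p''\ge-\kappa_p$ in the sense of distributions and
\[
D^2Q-\sum_{p\in\mathcal P}\kappa_p\,pp^\top\quad\text{is completely positive.}
\]
\end{enumerate}
\end{theorem}

Either one hidden layer reproduces the pattern to any accuracy, or all networks make an error of the order of the pattern itself at high frequency.

\subsection{Learning from censored durations}

Let $N(\varepsilon,\mathcal F,L^p)$ be the least number of $L^p$ balls of radius $\varepsilon$ that cover $\mathcal F$.

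\begin{theorem}[Metric entropy]\label{th:entropy}
Let $2\le q\le d$. There are $c,C>0$, depending only on $d$, such that for small $\varepsilon$
\[
\log N(\varepsilon,\cN^b,L^2)\le C\varepsilon^{-d/2}\bigl(\log(1/\varepsilon)\bigr)^{-c},
\qquad\text{whereas}\qquad
\log N(\varepsilon,\cU^b,L^2)\asymp\varepsilon^{-d/2}.
\]
\end{theorem}

\begin{assumption}[Sampling model]\label{as:model}
The vector $\bX$ is uniform on $\Omega$. The censoring time $Y$ is independent of $(\bX,T)$ and has a known law with $\Pp(Y>0)>0$. Given $\bX$, the duration $T$ is Weibull with scale $G(f(\bX))$ and known constant shape $\beta_*>\beta_0$.
\end{assumption}

For $f\in\cU$, survival then decreases with the monotone covariates at all times, as required in \cite[Assumption 1]{RLB}. Denote by $P_f$ the law of $(\bX,Z,\delta)$. Let $R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\E\|\hat f-f\|_2^2$ be the minimax risk for $n$ independent observations.

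\begin{corollary}[Cost and benefit of the hidden constraint]\label{cor:weibull}
Let $2\le q\le d$. Under Assumption~\ref{as:model}:
\begin{enumerate}[label=(\alph*),nosep]
\item there is an analytic $f\in\cU^b$ such that $P_f$ is at positive total variation distance from the set of laws generated by WTNNs of all sizes;
\item $R_n(\cU^b)\asymp n^{-4/(d+4)}$, while $R_n(\cN^b)=O\bigl(n^{-4/(d+4)}(\log n)^{-c'}\bigr)$ for some $c'>0$.
\end{enumerate}
\end{corollary}

By (a), no estimator taking its values among WTNNs is consistent at this model, however the architecture grows and however it is trained. The condition $q\ge2$ cannot be weakened, since $\cN=\cU$ otherwise.

\section{Explicit examples}\label{sec:examples}

Take $q=d=2$, $Q=x_1^2+x_2^2+(x_1+x_2)^2$ and $c_0$ large in \eqref{eq:pattern}. Table~\ref{tab:patterns} compares the amplitudes $\kappa$ allowed by the known constraints with those that networks attain. In each case the Hessian of $f_\lambda$ has equal diagonal entries. Membership in $\cU$ means that its off-diagonal entry lies between $0$ and the diagonal one, which gives the middle column. The last column is read from Theorem~\ref{th:periodic}(iii).

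\begin{table}[htbp]
\centering
\caption{Amplitudes for which $f_\lambda$ belongs to each class for all large $\lambda$.}
\label{tab:patterns}
\begin{tabular}{lcc}
\toprule
Pattern $4\pi^2\varphi(x)$ & Known constraints $\cU$ & Networks $\cN$\\
\midrule
$\kappa\cos2\pi(x_1+x_2)$ & $|\kappa|\le2$ & $|\kappa|\le2$\\
$\kappa\cos2\pi(x_1-x_2)$ & $|\kappa|\le1$ & $\kappa=0$\\
$\kappa\cos2\pi x_1\,\cos2\pi x_2$ & $|\kappa|\le2$ & $\kappa=0$\\
\bottomrule
\end{tabular}
\end{table}

The second row also shows that Theorem~\ref{th:shallow} fails for $\cU$. A uniform $o(h^2)$ bound, applied to these $f_\lambda$ with $\kappa=1$, would yield (iii) through the proof of Theorem~\ref{th:periodic}.

\section{Discussion}\label{sec:discussion}

Declaring a second covariate monotone changes the nature of the WTNN model. Besides monotonicity, convexity and supermodularity, the architecture then imposes extra smoothness along every trade-off between monotone covariates, and additional layers do not remove it.

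The gains proved here are logarithmic, and their exponents have not been optimized. They establish a difference in order, but give no useful numerical bound at realistic sample sizes. We do not know whether the logarithm in Theorem~\ref{th:shallow} can be replaced by a power of $h$. Theorem~\ref{th:periodic} is complete only for $q=d$. The rate in Corollary~\ref{cor:weibull}(b) is attained by an estimator built from tests, and we make no claim about gradient training.

Finally, the results concern hard sign constraints combined with convex activations. They do not cover the variant of \cite{RLB} in which monotonicity is only encouraged by a penalty. If the hidden constraint is unwanted, pairwise maxima can replace \texttt{ReLU}, as proposed in \cite{Gammer}.

\begin{thebibliography}{99}\small
\bibitem{Amos} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
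\bibitem{Bakaev} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.
\bibitem{Bilmes} J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.
\bibitem{Birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem{BG} Y. Brenier and E. Grenier. Sticky particles and scalar conservation laws. \emph{SIAM J. Numer. Anal.}, 35, 1998.
\bibitem{Bronshtein} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{Chen} Y. Chen, Y. Shi and B. Zhang. Optimal control via neural networks: a convex approach. \emph{ICLR}, 2019.
\bibitem{Dorronsoro} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.
\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
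\bibitem{Gammer} F. Gammer. Universal neural network approximation of symmetric polyconvex energies and envelopes. arXiv:2610.32598, 2026.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem{Makovoz} Y. Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85, 1996.
\bibitem{NS} L. Natile and G. Savar\'e. A Wasserstein approach to the one-dimensional sticky particle system. \emph{SIAM J. Math. Anal.}, 41, 2009.
\bibitem{Ongie} G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
\bibitem{RLB} G. Rives, O. Lopez and N. Bousquet. WTNN: Weibull-Tailored Neural Networks for survival analysis. arXiv:2512.09163, 2025.
\bibitem{RWD} T. Robertson, F. T. Wright and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
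\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Tartar} L. Tartar. Compensated compactness and applications to partial differential equations. In \emph{Heriot-Watt Symposium IV}. Pitman, 1979.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs}

Constants $C$ never depend on the network. We write $\one=(1,\dots,1)$ and
\[
\omega(h)=\bigl(\log(e/h)\bigr)^{-1/14},\qquad 0<h\le1 .
\]
Networks remain networks when coordinates are translated, multiplied by positive numbers or frozen. Results on $\Omega$ therefore transfer to other boxes and to sections. We use two standard facts about convex functions on a box.
\begin{enumerate}[label=(F\arabic*),nosep]
\item On a fixed compact subset of the interior, the supremum of $|f|$ and the Lipschitz constant of $f$ are at most $C\|f\|_1$ \cite[\S6.3]{EG}.
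\item Pointwise convergence to a continuous function on a dense set implies locally uniform convergence in the interior \cite[Theorem 10.8]{Rock}.
\end{enumerate}

\medskip
Until the end of the proof of Theorem~\ref{th:shallow} we take $q=d\ge2$. A \emph{tree network} consists of a finite tree with root $o$ and of affine functions $\ell_v$ with nonnegative gradients. It computes $g_o$ on $\R^d$, where
\[
g_v=\ell_v+\sum_{u\text{ child of }v}(g_u)_+ .
\]
Every \texttt{ReLU} network \eqref{eq:net} takes this form: duplicate each neuron once for each path to the output, and move the weights inside by positive homogeneity. The \emph{mass} of $v$ is $m_v=\nabla\ell_v\cdot\one$.

\begin{lemma}[Bounded mass]\label{lem:mass}
Every $1$-Lipschitz $f\in\cN$ is a uniform limit on $\Omega$ of tree networks whose masses are positive and have sum at most $d+2$.
\end{lemma}

\begin{proof}
Let $0<r<1$, and let $g$ be a tree network within $(1-r)/2$ of $f$ on $\Omega$. The tree network $\tilde g(x)=g(rx)$ tends to $f$ as $r\to1$. Delete each $v\ne o$ such that $\tilde g_v(\one)\le0$, together with its descendants. By monotonicity this does not change $\tilde g$ on $\Omega$. Near $\one$, the remaining network equals the sum of its affine functions. Its total mass is thus the left derivative of $\tau\mapsto g(r\tau\one)$ at $\tau=1$. By convexity this is at most $(g(\one)-g(r\one))/(1-r)\le d+1$. Finally, add a small positive multiple of $x_1$ to each affine function.
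\end{proof}

Fix a tree network $f=g_o$ with positive masses. The nodes other than $o$ form a rooted forest. From now on, nodes and ancestors refer to this forest, each node counts as its own ancestor, and $M=\sum_vm_v$. In the coordinates $s=x_d$ and $y_i=x_d-x_i$ $(i<d)$, which preserve volume,
\[
\ell_v=m_v(s-b_v-V_v\cdot y),\qquad V_v\in\Delta:=\Bigl\{V\in\R_+^{d-1}:\ \sum_iV_i\le1\Bigr\}.
\]
Conversely, $s-V\cdot y$ has a nonnegative gradient in $x$ whenever $V\in\Delta$.

Each $g_v$ is a maximum of finitely many affine functions that are strictly increasing in $s$. It has a unique zero $s=\gamma_v(y)$, and $\gamma_v$ is a minimum of finitely many affine functions. Define the continuous piecewise affine functions
\[
S_v(y)=\max\{\gamma_u(y):\ u\text{ is an ancestor of }v\}.
\]
They satisfy
\begin{equation}\label{eq:order}
S_u\le S_v\quad\text{whenever $u$ is an ancestor of $v$.}
\end{equation}
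The \emph{clusters at $y$} are the connected components left after deleting every edge $uv$ with $S_u(y)\ne S_v(y)$. Each cluster has a \emph{top} node, which is an ancestor of all its members.

Part (a) below is the averaging property familiar from isotonic regression \cite{RWD}. For a chain, the link between this property and particle dynamics is that of \cite{BG,NS}.

\begin{lemma}[Switching surfaces]\label{lem:surf}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For every $y$ and every cluster $K$ at $y$, $\sum_{v\in K}m_v(S_v(y)-b_v-V_v\cdot y)=0$.
\item For almost every $y$, $\nabla S_v(y)$ is the mass-weighted mean of the $V_u$ over the cluster of $v$. The same holds for the derivative along any given line, at all but finitely many of its points.
\item $f=\ell_o+\sum_vm_v(s-S_v(y))_+$.
\item For smooth $\psi$, in the sense of distributions,
\[
D_y^2\sum_vm_v\psi(s-S_v)=\sum_vm_v\psi''(s-S_v)\nabla S_v\nabla S_v^\top .
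\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be the top of $K$. Then $S_w(y)=\gamma_w(y)$. At the point $(\gamma_w(y),y)$, we have $g_u\ge0$ exactly when $\gamma_u(y)\le\gamma_w(y)$. Expanding the recursion at this point gives $0=g_w=\sum_{v\in K}\ell_v$, which is (a).

Outside finitely many hyperplanes, the $S_v$ are locally affine and the clusters are locally constant. The same is true along a line, outside finitely many points. Differentiating (a) gives (b).

Expanding from the root gives $f=\ell_o+\sum_{v:\,S_v(y)\le s}\ell_v$. The index set is a union of clusters, so (a) yields (c).

By (b), the gradient of $\sum m_v\psi(s-S_v)$ in $y$ equals $-\sum m_v\psi'(s-S_v)V_v$ almost everywhere. This expression is locally Lipschitz, with derivative $\sum m_v\psi''(s-S_v)V_v\nabla S_v^\top$. A second use of (b) gives (d).
\end{proof}

The next lemma uses only the order \eqref{eq:order}. It says that nearly straight trajectories with different slopes are rarely in the same cluster.

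\begin{lemma}[Transversal meetings are rare]\label{lem:order}
Let $(S_v)$ be functions on $[0,1]$, indexed by a finite rooted forest and satisfying \eqref{eq:order}. Suppose that their chords have slopes $U_v=S_v(1)-S_v(0)\in[0,1]$. Let $1/\alpha\ge2$ be an integer and $\varepsilon=\alpha^6/16$. Call $v$ \emph{straight} if $S_v$ stays within $\varepsilon$ of its chord. Then each straight $v$ has a Borel set $D_v$ of measure at most $48\alpha$ with the following property. If two straight nodes $v,v'$ share a cluster at a time $t\notin D_v\cup D_{v'}$, then $|U_v-U_{v'}|<\alpha$.
\end{lemma}

\begin{proof}
Put $\rho=\alpha^5$, so that $\alpha\rho=16\varepsilon$. Say that two straight nodes \emph{meet} at $t$ if they share a cluster at $t$. If $v,v'$ meet at $t$, then for all $t'$
\begin{equation}\label{eq:lines}
|S_{v'}(t')-S_v(t')-(U_{v'}-U_v)(t'-t)|\le4\varepsilon .
\end{equation}

\emph{Step 1: three meetings.} Consider straight nodes such that
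\[
\begin{array}{ll}
v,v'\text{ meet at }t, & a=U_{v'}-U_v\ge\alpha,\\
v,u'\text{ meet at }t+r', & a'=U_{u'}-U_v\ge\alpha,\\
u,v'\text{ meet at }t-r'', & a''=U_{v'}-U_u\ge\alpha,
\end{array}
\]
with $r',r''\ge\rho$. We claim that
\begin{equation}\label{eq:alt}
a-a'\ge\frac{\alpha r'}{2r''}\qquad\text{or}\qquad a-a''\ge\frac{\alpha r''}{2r'} .
\end{equation}
Let $w,w',w''$ be the tops of the three clusters, in this order. By \eqref{eq:lines},
\[
S_{u'}(t)\le S_v(t)-a'r'+4\varepsilon<S_v(t)=S_w(t).
\]
By \eqref{eq:order}, $w$ is not an ancestor of $u'$, hence not an ancestor of $w'$. Since $w$ and $w'$ are both ancestors of $v$, it follows that $w'$ is an ancestor of $w$. In the same way $S_u(t)<S_{v'}(t)=S_w(t)$, and $w''$ is an ancestor of $w$. So one of $w',w''$ is an ancestor of the other.

If $w''$ is an ancestor of $w'$, it is an ancestor of $u'$, and $S_{u'}(t-r'')\ge S_{w''}(t-r'')=S_{v'}(t-r'')$. Subtracting $S_v(t-r'')$ and using \eqref{eq:lines} on both sides gives
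\[
-a'(r'+r'')+4\varepsilon\ge-ar''-4\varepsilon .
\]
Thus $(a-a')r''\ge a'r'-8\varepsilon\ge\alpha r'/2$. If $w'$ is an ancestor of $w''$, then $S_u(t+r')\ge S_v(t+r')$. Subtracting $S_{v'}(t+r')$ gives likewise $(a-a'')r'\ge\alpha r''/2$. This proves \eqref{eq:alt}.

\emph{Step 2: terminal meetings.} Let $\mathcal A_v^\pm$ be the set of pairs $(t,a)$, with $a\ge\alpha$, such that $v$ meets at time $t$ a node of slope $U_v\pm a$. Call $(t,a)\in\mathcal A_v^\pm$ \emph{$R$-terminal} if
\[
a-\tilde a\ge\frac{\alpha r}{2R}\qquad\text{for all }(t\pm r,\tilde a)\in\mathcal A_v^\pm\text{ with }\rho\le r\le R .
\]
Suppose that $v,v'$ meet at $t$ and that $a=U_{v'}-U_v\ge\alpha$. For each $R$, the pair $(t,a)$ is $R$-terminal in $\mathcal A_v^+$ or in $\mathcal A_{v'}^-$, since two witnesses to the contrary would violate \eqref{eq:alt}. Apply this with $R=1,\alpha^2,\alpha^4$. In one of the two sets, $(t,a)$ is terminal for two of these three values.

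\emph{Step 3: counting.} Fix $v$, the sign $+$, and two of the three values, $R_1>R_2$. Let $D$ be the set of times $t$ for which some $(t,a)\in\mathcal A_v^+$ is both $R_1$-terminal and $R_2$-terminal. Divide $[0,1]$ into intervals of length $R_1$. In one of them, take a maximal family $t_1<\dots<t_N$ of points of $D$ with gaps at least $\rho$, and corresponding $a_i\in[\alpha,1]$.

By $R_1$-terminality, $(a_i)$ is nonincreasing. By $R_2$-terminality, it drops by at least $\alpha\rho/(2R_2)$ across each gap of length at most $R_2$. At most $R_1/R_2$ gaps are longer. Hence
\[
N\le1+\frac{R_1}{R_2}+\frac{2R_2}{\alpha\rho}.
\]
By maximality, the intervals $[t_i-\rho,t_i+\rho]$ cover this part of $D$. So $D$ is covered by finitely many intervals, of total length at most
\[
\frac{2\rho}{R_1}+\frac{2\rho}{R_2}+\frac{4R_2}{\alpha R_1}\le8\alpha .
\]
The sign $-$ is treated by listing the times in decreasing order. Let $D_v$ be the union of these covers over the two signs and the three pairs $(R_1,R_2)$. Step 2 gives the conclusion.
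\end{proof}

The following estimate is the core of the paper. Its proof uses the equality of a linear and a quadratic quantity, in the spirit of compensated compactness \cite{Tartar}. It also uses the classical fact that a Lipschitz function is nearly affine at most scales \cite{Dorronsoro}, in an elementary dyadic form.

\begin{proposition}[Uniform modulus for the slopes]\label{prop:modulus}
For every bounded Borel set $D\subset\R^{d-1}$ there is $C=C(d,D)$ such that, for $0<h\le1$ and $|z|_\infty\le4h$,
\[
\sum_vm_v\int_D|\nabla S_v(y+z)-\nabla S_v(y)|^2dy\le CM\omega(h).
\]
\end{proposition}

\begin{proof}
We may assume $M=1$.

\emph{Step 1: energy identity.} Restrict the $S_v$ to a segment parallel to the $i$th axis. Dilating $s$ and $y$ by the same factor, parametrize it by $t\in[0,1]$. In Steps 1 and 2, $V_v\in[0,1]$ stands for the $i$th coordinate of $V_v$. Let $U_v^k(t)$ be the mean of $S_v'$ over the dyadic interval of length $2^{-k}$ containing $t$. Put $U_v=U_v^0$ and
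\[
E_k=\sum_vm_v\int_0^1(S_v'-U_v^k)^2dt .
\]
The sequence $(E_k)$ is nonincreasing and $E_0\le1$. By Lemma~\ref{lem:surf}(b), for almost every $t$ the sum of $m_v(V_v-S_v')$ over each cluster vanishes, and $S_v'$ is constant on each cluster. Hence $\sum m_vV_vS_v'=\sum m_v(S_v')^2$. Integrating,
\begin{equation}\label{eq:energy}
E_0=\sum_vm_v(V_vU_v-U_v^2)=\int_0^1\sum_vm_v\bigl(V_v-S_v'(t)\bigr)U_v\,dt .
\end{equation}
In the last integrand we may subtract from $U_v$ any number that depends only on the cluster of $v$. With the notations of Lemma~\ref{lem:order}, choose the slope of a straight member $u$ with $t\notin D_u$ if there is one, and $0$ otherwise. All velocities lie in $[0,1]$, so the lemma gives
\[
E_0\le\alpha+48\alpha+\sum_{v\text{ not straight}}m_v .
\]

\emph{Step 2: summing over scales.} Let $j$ be the least integer with $2^{-j}\le\varepsilon/2$. The distance from $S_v$ to its chord is at most $2^{-j}+\int_0^1|U_v^j-U_v|$. A node that is not straight thus has $\int_0^1(U_v^j-U_v)^2\ge\varepsilon^2/4$. By orthogonality, $\sum m_v\int_0^1(U_v^j-U_v)^2=E_0-E_j$. Therefore $E_0\le49\alpha+4\varepsilon^{-2}(E_0-E_j)$.

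Apply this inequality, after rescaling, to each dyadic interval of length $2^{-k}$, and average:
\[
E_k\le49\alpha+4\varepsilon^{-2}(E_k-E_{k+j}).
\]
Averaging over $k=0,j,\dots,\lfloor n/j\rfloor j$ gives $E_n\le49\alpha+4j\varepsilon^{-2}/n$. Here $\varepsilon^{-2}=256\alpha^{-12}$ and $j\le C\log(1/\alpha)$. The choice $1/\alpha=1+\lceil n^{1/14}\rceil$ yields $E_n\le Cn^{-1/14}$.

For $0<r<1$, the functions $U_v^n(\cdot+r)$ and $U_v^n$ agree outside a set of measure $2^nr$. Taking $n\ge1$ with $2^n$ of order $r^{-1/2}$, we obtain
\begin{equation}\label{eq:line}
\sum_vm_v\int_0^{1-r}|S_v'(t+r)-S_v'(t)|^2dt\le6E_n+3\cdot2^nr\le C\omega(r).
\end{equation}

\emph{Step 3: all directions.} Let $\zeta$ be smooth, compactly supported and equal to $1$ on a neighborhood of $D+[-4,4]^{d-1}$. Put $F_v=\zeta\,(S_v-S_v(0))$. The $S_v$ are uniformly Lipschitz. So \eqref{eq:line} and Fubini's theorem give, for each $i$ and $0<r\le h$,
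\[
\sum_vm_v\|\partial_iF_v(\cdot+re_i)-\partial_iF_v\|_2^2\le C\omega(h).
\]
The mean of $|e^{\mathrm ir\nu_i}-1|^2$ over $r\in(0,h)$ is at least $C^{-1}\min(1,h^2\nu_i^2)$. By Plancherel's theorem,
\[
\sum_vm_v\int\sum_i\nu_i^2\min(1,h^2\nu_i^2)\,|\widehat F_v(\nu)|^2d\nu\le C\omega(h).
\]
Considering the largest $|\nu_i|$ shows that $|\nu|^2|e^{\mathrm iz\cdot\nu}-1|^2\le C\sum_i\nu_i^2\min(1,h^2\nu_i^2)$ when $|z|_\infty\le4h$. A second use of Plancherel's theorem concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shallow}]
The left-hand side is positively homogeneous in $f$ and continuous for the uniform norm. By Lemma~\ref{lem:mass}, it suffices to bound it by $CMh^2\omega(h)^{1/3}$ for a tree network.

Let $J\subset\R^{d-1}$ be a cube of side $2h$. Let $\bar S_v$ be the affine function having on $J$ the same mean $c_v$ and the same mean gradient $U_v$ as $S_v$. Since $U_v\in\Delta$, the function
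\begin{equation}\label{eq:fJ}
f_J=\ell_o+\sum_vm_v(s-\bar S_v(y))_+
\end{equation}
belongs to $\cN_1$. Put $e_J=\sum m_v\int_J|\nabla S_v-U_v|$. By Poincar\'e's inequality, $\sum m_v\int_J|S_v-\bar S_v|\le Che_J$. Moreover, $S_v$ and $\bar S_v$ stay within $Ch$ of $c_v$ on $J$.

For $0<\tau\le h$, let $\psi$ be the convolution of $u\mapsto u_+$ with a standard even mollifier supported in $[-\tau,\tau]$. Then $\int|\psi(u)-u_+|du\le C\tau^2$, and for all real $a,b$
\begin{equation}\label{eq:psi}
\int|\psi'(s-a)-\psi'(s-b)|ds=|a-b|,\qquad
\int|\psi''(s-a)-\psi''(s-b)|ds\le C\frac{|a-b|}{\tau}.
\end{equation}
Set $H=\sum m_v[\psi(s-S_v)-\psi(s-\bar S_v)]$. By Lemma~\ref{lem:surf}(c), $H$ is within $CM\tau^2|J|$ of $f-f_J$ in $L^1(\R\times J)$. We estimate its Hessian, its mean gradient and its mean.

First, Lemma~\ref{lem:surf}(d) and \eqref{eq:psi} give
\[
\int_\R\int_J|D_y^2H|\le C(1+h/\tau)e_J .
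\]
Second,
\[
-\nabla_yH=\sum_vm_v\Bigl\{[\psi'(s-S_v)-\psi'(s-\bar S_v)]\nabla S_v+\psi'(s-\bar S_v)(\nabla S_v-U_v)\Bigr\}.
\]
Since $\nabla S_v-U_v$ has mean zero, we may subtract $\psi'(s-c_v)$ from its coefficient when integrating over $J$. By \eqref{eq:psi}, $\int_\R|\int_J\nabla_yH\,dy|\,ds\le Che_J$. Third,
\[
H=\sum_vm_v(\bar S_v-S_v)\int_0^1\psi'\bigl(s-\bar S_v-r(S_v-\bar S_v)\bigr)dr .
\]
As $\bar S_v-S_v$ has mean zero, the same subtraction gives $\int_\R|\int_JH\,dy|\,ds\le Ch^2e_J$.

Two applications of Poincar\'e's inequality give, for each $s$,
\[
\int_J|H|\le\Bigl|\int_JH\Bigr|+Ch\Bigl|\int_J\nabla_yH\Bigr|+Ch^2\int_J|D_y^2H| .
\]
Consequently $\int_{\R\times J}|f-f_J|\le C(M\tau^2|J|+h^3\tau^{-1}e_J)$.

Now let $J$ range over cubes with bounded overlap in a fixed bounded set. We have
\[
e_J\le\frac1{|J|}\sum_vm_v\int_J\int_J|\nabla S_v(y)-\nabla S_v(y')|\,dy\,dy' .
\]
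Proposition~\ref{prop:modulus} and the Cauchy--Schwarz inequality thus give $\sum_Je_J\le CM\omega(h)^{1/2}$. With $\tau=h\omega(h)^{1/6}$, we obtain
\begin{equation}\label{eq:columns}
\sum_J\int_{\R\times J}|f-f_J|\le CMh^2\omega(h)^{1/3}.
\end{equation}
Each cube $B$ lies in a column $\R\times J$ with $J=hk+[-h,h]^{d-1}\subset[-1,1]^{d-1}$ and $k\in\Z^{d-1}$. These $J$ have bounded overlap, and the cubes $B$ have disjoint interiors. The theorem follows from \eqref{eq:columns}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fourier}]
Assume $\|f\|_1=1$ and, after relabeling, $\xi_1<0<\xi_2$. By (F1), $f$ is bounded by $C$ and $C$-Lipschitz on a box containing the support of $\chi$. It suffices to prove the bound for each section with $x_3,\dots,x_d$ fixed. Rescale $x_1,x_2$ so that $\xi_1x_1+\xi_2x_2$ becomes $t=x_2-x_1$. By Lemma~\ref{lem:mass}, we may assume that the section is a tree network of total mass at most $C$.

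Use the coordinates $(s,t)$. Letting $\psi$ tend to $u\mapsto u_+$ in Lemma~\ref{lem:surf}(d) shows that $\partial_t^2f$ is the measure given by
\[
\langle\partial_t^2f,\zeta\rangle=\sum_vm_v\int\zeta(S_v(t),t)\,S_v'(t)^2dt .
\]
Its mass on the box is at most $C$. Integrating by parts twice,
\[
-\lambda^2\iint f\chi e^{\mathrm i\lambda t}
=\sum_vm_v\int F_v(t)e^{\mathrm i\lambda t}dt+\iint(2\partial_tf\,\partial_t\chi+f\,\partial_t^2\chi)e^{\mathrm i\lambda t},
\]
where $F_v(t)=\chi(S_v(t),t)S_v'(t)^2$. One more integration by parts bounds the last term by $C/\lambda$. A shift by $\pi/\lambda$ changes the sign of the exponential, so the modulus of the first term is at most
\[
\frac12\sum_vm_v\int|F_v(t+\pi/\lambda)-F_v(t)|\,dt\le\frac C\lambda+C\omega(1/\lambda)^{1/2},
\]
by Proposition~\ref{prop:modulus} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ripple}]
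Take $\chi$ as in Theorem~\ref{th:fourier}, with $0\le\chi\le1$. Only those $g\in\cN$ with $\|g-f\|_2\le1$ matter for large $\lambda$. Uniformly over them, $\int g\chi r_\lambda=o(\lambda^{-4})$ by Theorem~\ref{th:fourier}. Also $\int f\chi r_\lambda=o(\lambda^{-4})$, by two integrations by parts and the Riemann--Lebesgue lemma. As $\|r_\lambda\|_2^2\sim\kappa^2\lambda^{-4}/2$,
\[
\|f+r_\lambda-g\|_2\,\|r_\lambda\|_2\ge\int(f+r_\lambda-g)\chi r_\lambda=\Bigl(\int\chi+o(1)\Bigr)\|r_\lambda\|_2^2 .
\]
Let $\int\chi$ tend to $1$. Finally, $\|r_\lambda\|_{C^2}\le C|\kappa|$ for $\lambda\ge1$, so the closed set $\cN\cap C^2(\Omega)$ contains no ball of $C^2(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
Put $\Phi=Q+\varphi$. For $k\in\Z^d$, $\Phi(\cdot+k)-\Phi$ is affine. Let $\mathcal S$ be the set of finite sums $\ell+\sum_j(\ell_j)_+$, where $\ell$ is any affine function and the $\ell_j$ are affine with nonnegative gradients. Consider the statement
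\begin{center}
(S)\quad $\Phi$ is a locally uniform limit on $\R^d$ of elements of $\mathcal S$.
\end{center}
Clearly (ii) implies (i). We prove (i)$\Rightarrow$(S)$\Rightarrow$(ii) and (S)$\Leftrightarrow$(iii).

\emph{(i) implies (S).} Along a sequence $\lambda\to\infty$, take $g_\lambda\in\cN$ with $\|g_\lambda-f_\lambda\|_1=o(\lambda^{-2})$. By (F1), the $g_\lambda$ are uniformly Lipschitz on $[1/4,3/4]^d$. Fix $R>2$, and divide this cube into cubes of side $h\in[R/\lambda,2R/\lambda]$. By Theorem~\ref{th:shallow}, the $L^1$ distances from $f_\lambda$ to $\mathcal S$ on these cubes have sum $o(\lambda^{-2})$. On one of them, the distance is $o(\lambda^{-2-d})$.

Dilate this cube by $\lambda$, multiply the functions by $\lambda^2$, and translate by an integer vector. This shows that $\Phi$ is an $L^1$ limit of elements of $\mathcal S$ on $[1-R/2,R/2-1]^d$. A subsequence converges almost everywhere, hence locally uniformly in the interior by (F2). As $R$ is arbitrary, (S) holds.

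\emph{(S) implies (ii).} By scaling, $f_\lambda$ is a uniform limit on $[-1,1]^d$ of functions $g\in\mathcal S$. On $\Omega$, the hinges with $\ell_j(0)\ge0$ are affine. Add them to $\ell$. The $i$th slope of the resulting affine function is the right derivative of $g$ at $0$ along $e_i$. By convexity it is at least $g(0)-g(-e_i)$. This tends to $f_\lambda(0)-f_\lambda(-e_i)$, which is positive by the choice of $c_0$. So the restrictions of the $g$ to $\Omega$ eventually belong to $\cN_1$.

\emph{(S) implies (iii).} We represent shallow networks by measures on hyperplanes, as in \cite{Ongie}. Let $\Sigma=\{a\in\R_+^d:a\cdot\one=1\}$. Up to affine terms, the approximants are $\int(a\cdot x-b)_+d\mu_n(a,b)$ with $\mu_n\ge0$ on $\Sigma\times\R$. Their second derivative along the line $b\mapsto b\one$ is the second marginal of $\mu_n$. These marginals converge vaguely to the second derivative of $b\mapsto\Phi(b\one)$. So a subsequence of $(\mu_n)$ converges vaguely to a measure $\mu\ge0$ with this marginal, and
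\begin{equation}\label{eq:radon}
D^2\Phi=\int aa^\top\delta_0(a\cdot x-b)\,d\mu(a,b)
\end{equation}
in the sense of distributions, where $\delta_0$ is the Dirac mass.

Translating the approximants by $k\in\Z^d$ shows that the image of $\mu$ under $(a,b)\mapsto(a,b-a\cdot k)$ has the same second marginal and satisfies \eqref{eq:radon}. The closed convex hull of these images is vaguely compact. By the Markov--Kakutani fixed point theorem, we may assume that $\mu$ is invariant under all these maps.

Taking $k=\one$ shows that $\mu$ is $1$-periodic in $b$. Its $j$th Fourier coefficient in $b$ is a finite complex measure $\nu_j$ on $\Sigma$, with $e^{2\pi\mathrm ija\cdot k}\nu_j=\nu_j$ for all $k$. Thus $\nu_j$ is carried by $\{a:ja\in\Z^d\}$. Outside the countably many directions $p/(p\cdot\one)$, $p\in\mathcal P$, the measure $\mu$ is therefore uniform in $b$. This part contributes a constant completely positive matrix $A$ to \eqref{eq:radon}. Since $p\cdot\Z^d=\Z$, we get
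\[
D^2\Phi=A+\sum_{p\in\mathcal P}pp^\top\sigma_p(p\cdot x)
\]
for nonnegative $1$-periodic measures $\sigma_p$. Let $\kappa_p$ be the mean of $\sigma_p$. The spectrum of $\sigma_p(p\cdot x)$ lies in $\Z p$. Comparing Fourier coefficients gives $D^2Q=A+\sum\kappa_ppp^\top$, then $\sigma_p=\kappa_p+\varphi_p''$ for $p\in\mathcal P$, and $\varphi_p=0$ in trade-off directions. Taking the trace shows that $\sum\kappa_p|p|^2<\infty$.

\emph{(iii) implies (S).} The nonnegative measure $\kappa_p+\varphi_p''$ has mass $\kappa_p$ per period, so $\|\varphi_p\|_\infty\le C\kappa_p$. Hence $\sum_{\mathcal P}\varphi_p(p\cdot x)$ converges uniformly. By comparing Fourier coefficients, its sum is $\varphi-\widehat\varphi(0)$. Writing the completely positive matrix as $\sum_ia_ia_i^\top$, we obtain
\[
\Phi(x)=\widehat\varphi(0)+\frac12\sum_i(a_i\cdot x)^2+\sum_{p\in\mathcal P}\Bigl(\frac{\kappa_p}2(p\cdot x)^2+\varphi_p(p\cdot x)\Bigr)
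\]
locally uniformly. Each term is a convex function of a linear form with nonnegative coefficients, hence a locally uniform limit of elements of $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Bronshtein's theorem \cite{Bronshtein} states that the $1$-Lipschitz convex functions on $\Omega$ bounded by $1$ have $L^\infty$ entropy at most $C\varepsilon^{-d/2}$. Conversely, $\cU^b$ contains a $C^2$ ball around a small multiple of $f_\circ$. Add to its center disjoint smooth bumps of width $h$ and of height a small multiple of $h^2$. The Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsybakov} provides
\begin{equation}\label{eq:packing}
\exp(h^{-d}/C)\text{ elements of }\cU^b\text{ with mutual $L^2$ distances of order }h^2 .
\end{equation}
This settles the case of $\cU^b$. We turn to $\cN^b$.

\emph{Step 1: $L^1$ entropy for $q=d=2$.} We use Maurey's sampling method after a local centering, as in \cite{Makovoz}. For small $\varepsilon$, put
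\[
R=\bigl\lceil(\log(1/\varepsilon))^{1/105}\bigr\rceil,\qquad h=\varepsilon^{1/2}R^{5/4},\qquad\tau=h/R .
\]
Then $\varepsilon=\tau^2R^{-1/2}$ and $h^2\omega(h)^{1/3}\le C\varepsilon$. In the coordinates $(s,t)$, the square $\Omega$ lies in $[0,1]\times[-1,1]$. Cover $[-1,1]$ by disjoint intervals $J$ of length $2h$, with centers $t_J$. By Lemma~\ref{lem:mass} and \eqref{eq:columns}, each $f\in\cN^b$ is within $C\varepsilon$ in $L^1(\Omega)$ of a function $\tilde f$ that has the form \eqref{eq:fJ} on each strip, with $M\le4$.

On $J$, write each line as $\bar S(t)=a+b(t-t_J)/h$ with $b\in[0,h]$. If $a\notin[-1,2]$, its hinge is affine on $[0,1]\times J$. Otherwise $(a,b)$ lies in a cell of the grid $\tau\Z^2$. Let $r_{J,a,b}$ be its hinge minus the bilinear interpolation, at $(a,b)$, of the hinges of the four corners of this cell. Extend it by zero outside the strip. Bilinear interpolation reproduces affine functions of $(a,b)$, so $r_{J,a,b}$ vanishes where $|s-\bar S(t)|>2\tau$. It is bounded by $2\tau$ and is $C$-Lipschitz in $(a,b)$ within the cell.

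Let $\mathcal E$ be the space spanned by the grid hinges and the affine functions, each restricted to one strip. It does not depend on $f$, and its dimension is at most $Ch^{-1}\tau^{-1}R=C\tau^{-2}$. Modulo $\mathcal E$, the function $\tilde f$ is a nonnegative combination of the $r_{J,a,b}$, of total weight at most $\Gamma=C/h$. Write this combination as $\Gamma\,\E r$, where $r$ is a random remainder that may be zero. Replace $\E r$ by the mean of $n=\lceil\tau^{-2}\rceil$ independent copies. The expected squared $L^2$ error is at most
\[
\frac{\Gamma^2}{n}\sup\|r_{J,a,b}\|_2^2\le Ch^{-2}\tau^2\cdot\tau^3h=C\varepsilon^2 .
\]
Fix a sample achieving this bound. Round each $(a,b)$, within its cell, to the grid $(\tau/R)\Z^2$. This costs at most $C\Gamma(\tau/R)\tau h\le C\varepsilon$ in $L^1$. There are at most $CnR^2$ rounded remainders, hence at most $(CR^2)^n$ unordered samples.

Every $f\in\cN^b$ is therefore within $C\varepsilon$ of one of $(CR^2)^n$ translates of $\mathcal E$. By Bronshtein's theorem, it also lies in one of $\exp(Ch^{-2})$ balls of $L^1$ radius $h^2=R^{5/2}\varepsilon$. By comparison of volumes in $\mathcal E$, the functions associated with a given translate and a given ball are covered by $(CR^{5/2})^{\dim\mathcal E}$ balls of radius $C\varepsilon$. Altogether,
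\[
\log N(C\varepsilon,\cN^b,L^1)\le C\tau^{-2}\log R=C\varepsilon^{-1}R^{-1/2}\log R\le C\varepsilon^{-1}(\log(1/\varepsilon))^{-c_1}
\]
for some $c_1>0$.

\emph{Step 2: $L^1$ entropy in general.} Interpolating a $1$-Lipschitz convex function of one variable on a grid of mesh of order $\sqrt\varepsilon$ costs $C\varepsilon$ in $L^1$. Do this successively in $x_3,\dots,x_d$. Each step preserves convexity and the Lipschitz bound in the variables not yet treated. The result is a multilinear interpolation of at most $C\varepsilon^{-(d-2)/2}$ sections, each of which belongs to the planar class of Step 1. Covering each section separately gives
\[
\log N(C\varepsilon,\cN^b,L^1)\le C\varepsilon^{-d/2}(\log(1/\varepsilon))^{-c_1}.
\]

\emph{Step 3: from $L^1$ to $L^2$.} Put $A=(\log(1/\varepsilon))^{c_1/d}$. Intersect an $L^1$ cover of radius $\varepsilon/A$ with an $L^\infty$ cover of radius $A\varepsilon$. Since $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, the pieces have $L^2$ diameter at most $2\varepsilon$. The logarithm of their number is at most
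\[
C\varepsilon^{-d/2}\bigl(A^{d/2}(\log(1/\varepsilon))^{-c_1}+A^{-d/2}\bigr)=2C\varepsilon^{-d/2}(\log(1/\varepsilon))^{-c_1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weibull}]
Fix $z_0>0$ with $\Pp(Y>z_0)>0$.

(a) By Corollary~\ref{cor:ripple}, we can choose a small multiple $f$ of some $f_\circ+r_\lambda$ in $\cU^b\setminus\cN$. Suppose that the laws of WTNNs $(\eta_k,\beta_k)$ tend to $P_f$ in total variation. Along a subsequence, the conditional laws given $\bX=x$ converge in total variation for almost every $x$.

On $(0,z_0]$, the density of an uncensored observation is the Weibull density multiplied by $\Pp(Y\ge z)$, which is bounded below. So the Weibull distribution functions converge at $z_0/2$ and at $z_0$. These two values determine the parameters continuously. Hence $\eta_k(x)\to G(f(x))$ and $\beta_k(x)\to\beta_*>\beta_0$.

By \eqref{eq:wtnn}, there are networks $g_k$ tending to $f$ almost everywhere. By (F2) they converge locally uniformly in the interior of $\Omega$. Composing them with contractions of $\Omega$ toward its center, of ratio tending to $1$, gives $f\in\cN$. This is a contradiction.

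(b) For $|f|\le1$, the parameter $\theta=G(f(x))^{-\beta_*}$ is a bi-Lipschitz function of $f(x)$ with values in a compact subset of $(0,\infty)$. The conditional likelihood is proportional to $\theta^\delta\exp(-\theta Z^{\beta_*})$, and $\E_\theta[\theta Z^{\beta_*}]=\Pp_\theta(\delta=1)$. The conditional Kullback--Leibler divergence is therefore
\[
\Pp_\theta(\delta=1)\bigl(\theta'/\theta-1-\log(\theta'/\theta)\bigr)\le C(\theta-\theta')^2 .
\]
The event $\{Z>z_0\}$ has probability $\Pp(Y>z_0)\exp(-\theta z_0^{\beta_*})$, so the conditional Hellinger distance is at least $|\theta-\theta'|/C$. Integrating over $x$, both the divergence and the squared Hellinger distance between $P_f$ and $P_{f'}$ are of order $\|f-f'\|_2^2$.

Fano's lemma applied to \eqref{eq:packing}, with $h$ a small multiple of $n^{-1/(d+4)}$, gives the lower bound for $\cU^b$. For the upper bounds we use the theorem of Le Cam and Birg\'e \cite{LeCam,Birge}. If a family of laws has Hellinger entropy at most $n\varepsilon_n^2$ at radius $\varepsilon_n$, with $n\varepsilon_n^2\ge1$, then some estimator with values in the family has squared Hellinger risk at most $C\varepsilon_n^2$. By Theorem~\ref{th:entropy}, one can take $\varepsilon_n^2=Cn^{-4/(d+4)}$ for $\cU^b$, and $\varepsilon_n^2=Cn^{-4/(d+4)}(\log n)^{-4c/(d+4)}$ for $\cN^b$.
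\end{proof}

\end{document}
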